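\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Kb}{\bar K}
\newcommand{\Hess}{\operatorname{Hess}}

\title{Optimal Subsampled Second-Order Algorithms for Nonconvex-Strongly Concave Minimax Problems with Any Number of Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much subsampling can save when nonconvex-strongly concave minimax problems are solved to high accuracy by second-order methods. The objective is an average of $N$ losses with condition number $\kappa$ and $\rho$-Lipschitz Hessians. The losses form $K$ equal groups, each with its own maximization variable, so that $K=1$ is the usual finite sum and $K=N$ is adversarial training. We propose a multilevel subsampled trust-region (MSTR) algorithm that finds an $\cO(\epsilon,\sqrt\epsilon)$-second-order stationary point of the value function with
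$\tO(N+N^{3/4}\kappa^{3/4}\min\{K,\kappa\}^{1/4}\rho^{1/2}\Delta\epsilon^{-3/2})$
component oracle calls, where $\Delta$ is the initial gap. We prove a lower bound for all randomized algorithms that matches the leading term up to logarithmic factors, and we also find the optimal complexities of deterministic and of full-batch algorithms. For adversarial training with $N\geqslant\kappa$, the three optimal coefficients of $\rho^{1/2}\Delta\epsilon^{-3/2}$ are $N^{3/4}\kappa$, $N\kappa^{3/4}$ and $N\kappa$. For adversarial training with $N\leqslant\kappa$, randomization saves at most logarithmic factors.
\end{abstract}

\section{Introduction}
This paper is concerned with the finite-sum minimax problem
\begin{equation}\label{P}
\min_{x\in\R^n}\ \max_{y_1,\dots,y_K\in\R^m}\ \frac1N\sum_{j=1}^K\sum_{i\in I_j}f_i(x,y_j),
\end{equation}
where $I_1,\dots,I_K$ partition $\{1,\dots,N\}$ into groups of equal size. Each $f_i$ has an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, is $\mu$-strongly concave in $y$, and need not be convex in $x$. We call $y_j$ the adversary of group $j$. The case $K=1$ is the standard finite-sum minimax problem. The case $K=N$ is adversarial training \cite{Sinha}, in which every sample is perturbed separately. Intermediate values of $K$ arise when a perturbation is shared by a class or by a client. We write $\kappa=\ell/\mu$ and
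\[
F_j=\frac KN\sum_{i\in I_j}f_i,\qquad P_j(x)=\max_yF_j(x,y),\qquad P=\frac1K\sum_{j=1}^KP_j,
\]
and we seek an approximate second-order stationary point of $P$, starting from a point $x_0$ with $P(x_0)-\inf P\leqslant\Delta$. One \emph{oracle call} returns the value, gradient and Hessian of one $f_i$ at one point. An algorithm is \emph{full-batch} if its calls come in passes, each of which evaluates all $N$ losses at a single point $(x,y_1,\dots,y_K)$.

Most second-order methods for \eqref{P} are full-batch. The cubic regularization methods of Luo et al.~\cite{Luo} and Chen et al.~\cite{Chen}, the fixed-radius trust-region method of Yao and Xu \cite{Yao}, and the GRTR and LMNegCur algorithms of Wang and Xu \cite{WangXu} take $\tO(\kappa^{3/2}\rho^{1/2}\Delta\epsilon^{-3/2})$ outer iterations. For a single function, Zhou et al.~\cite{ECRN} and Zhang et al.~\cite{Zhang} recently lowered the number of oracle calls at high accuracy to $\tO(\Gamma)$, where
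\begin{equation}\label{Gamma}
\Gamma:=\kappa^{3/4}\rho^{1/2}\Delta\epsilon^{-3/2},
\end{equation}
and proved that this is optimal. Neither work treats finite-sum oracles.

Much less is known about subsampling. Chen et al.~\cite{Chen} analyze a subsampled method for $K=1$, but its batch sizes grow polynomially in $1/\epsilon$. Wang and Xu \cite{WangXu}, whose large-scale experiment is \eqref{P} with $K=N$, close their paper by asking whether random subsampling can improve the complexity. Two obstacles stand in the way. First, $\nabla^2P_j$ is a Schur complement of an averaged Hessian, evaluated at the maximizer of an averaged loss, so that sampled versions of it are biased. Second, the analysis behind \eqref{Gamma} loses a factor $K^{1/4}$ when there are $K$ adversaries, and it was not known how much of this loss is real.

\subsection{Contributions}
We answer the question of \cite{WangXu} with matching upper and lower bounds for every $N$ and $K$. Put
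\begin{equation}\label{Lstar}
\Kb:=\min\{K,\kappa\},\qquad L_*:=\rho\kappa^{3/2}\Kb^{1/2}.
\end{equation}
The bounds match in the high-accuracy range $\epsilon\leqslant c\ell^2/(\sqrt NL_*)$, where $c$ is an absolute constant. Remark \ref{rem:range} explains why a restriction of this kind is necessary.

Our first result is a multilevel subsampled trust-region (MSTR) algorithm. It finds a point with $\|\nabla P(x)\|\leqslant\epsilon$ and $\nabla^2P(x)\succeq-\sqrt{L_*\epsilon}\,I$ using
\[
\tO\big(N+N^{3/4}\Kb^{1/4}\Gamma\big)
\]
oracle calls (Theorem \ref{thm:up}). Since $L_*\leqslant\rho\kappa^2$, the curvature guarantee is also stronger than the tolerance $\cO(\sqrt{\rho\kappa^3\epsilon})$ in \cite{Luo,WangXu}. The algorithm samples each group according to how far its adversary is predicted to move, and controls the bias of the Schur complement by a multilevel estimator.

We then give a deterministic variant (DSTR), which re-evaluates a group only after its adversary has moved far enough. It uses $\tO(N+N\Gamma)$ calls for every $K$ (Theorem \ref{thm:det}).

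Finally, we prove that randomized, deterministic and full-batch algorithms need $\Omega(N^{3/4}\Kb^{1/4}\Gamma)$, $\Omega(N\Gamma)$ and $\Omega(N\Kb^{1/4}\Gamma)$ calls, respectively (Theorems \ref{thm:low}--\ref{thm:detlow}). These bounds hold even for first-order stationarity and impose no span restriction. All three are attained up to logarithmic factors. In particular, the optimal number of passes for adversarial training with $N\geqslant\kappa$ grows like $\kappa$, strictly between the $\kappa^{3/4}$ of \cite{ECRN,Zhang} and the $\kappa^{3/2}$ of \cite{WangXu}. Table \ref{tab} compares the results.

\begin{table}[ht]
\centering\small
\caption{Coefficient of $\rho^{1/2}\Delta\epsilon^{-3/2}$ in the oracle complexity of \eqref{P}, without logarithmic factors. Each of the last three rows is optimal for its type.}\label{tab}
\medskip
\begin{tabular}{c|c|c|c|c}\hline
Algorithm & Type & $K=1$ & $K=N\geqslant\kappa$ & general $K$\\\hline
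\cite{Luo,Chen,Yao,WangXu}$^a$ & full-batch & $N\kappa^{3/2}$ & $N\kappa^{3/2}$ & $N\kappa^{3/2}$\\
\cite{ECRN,Zhang}$^b$ & full-batch & $N\kappa^{3/4}$ & $N^{5/4}\kappa^{3/4}$ & $N\kappa^{3/4}K^{1/4}$\\
STR2 \cite{Shen}$^c$ & randomized & -- & $N^{3/4}\kappa^{3/2}$ & --\\\hline
MSTR, $q=1$ & full-batch & $N\kappa^{3/4}$ & $N\kappa$ & $N\kappa^{3/4}\Kb^{1/4}$\\
DSTR & deterministic & $N\kappa^{3/4}$ & $N\kappa^{3/4}$ & $N\kappa^{3/4}$\\
MSTR, $q=\lfloor N^{1/4}\rfloor$ & randomized & $N^{3/4}\kappa^{3/4}$ & $N^{3/4}\kappa$ & $N^{3/4}\kappa^{3/4}\Kb^{1/4}$\\\hline
\end{tabular}

\smallskip
\parbox{0.92\textwidth}{\footnotesize
$^a$ Only Hessian evaluations are counted.
$^b$ Applied in the variables $y_j/\sqrt K$, in which the objective has parameters $(\ell,\mu,\rho\sqrt K)$. The target in \cite{Zhang} is first-order stationarity.
$^c$ A minimization method, applied to $P_1,\dots,P_N$ with the inner maximizations given for free.}
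\end{table}

\subsection{Related Works}
For nonconvex finite-sum minimization, variance-reduced cubic regularization needs $\tO(N^{4/5}\epsilon^{-3/2})$ second-order calls \cite{ZXG}, and the trust-region method STR2 needs $\tO(N^{3/4}\epsilon^{-3/2})$ \cite{Shen}. Emmenegger et al.~\cite{EKZ} proved lower bounds of order $N\epsilon^{-3/2}$ for deterministic algorithms and $N^{1/4}\epsilon^{-3/2}$ for randomized ones. The weaker Hessian-vector oracle is studied in \cite{ZhouHVP}. For \eqref{P} with $K=1$, first-order complexity is studied in \cite{SREDA,ZhouFS}.

Our algorithms use several known ideas. The observation that a small curvature of $P$ limits the motion of the maximizer underlies \cite{ECRN,Zhang}, and our final proximal step is their passage from the Moreau envelope to $P$. Steps measured in the norm of a shifted Hessian appear in \cite{Goldfarb}. Epochs of $N^{1/4}$ fixed-radius steps come from \cite{Shen}, gradient updates by sampled Hessians from \cite{Arjevani}, and dyadic gradient updates from \cite{AFKT}. Multilevel debiasing of optimizers is developed in \cite{BG,Asi}, and we average matrices with the estimator of Minsker \cite{Minsker}. DSTR stores Taylor models as incremental Newton methods do \cite{RK}. What is new in the upper bounds is the group-wise geometry of Lemma \ref{lem:geo}, together with an estimator of $\nabla^2P$ that loses only logarithmic factors in this geometry.

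Our lower bounds use chains in the sense of Carmon et al.~\cite{Carmon} and the quadratic coupling of \cite{Zhang}. The resisting oracle in Theorem \ref{thm:detlow} follows \cite{WS,EKZ}. The factor $\Kb^{1/4}$ for randomized algorithms comes from an additional mechanism: each adversary reacts strongly to a private set of coordinates and weakly to all the others.

\medskip\noindent{\bfseries Notation}. Vector norms are Euclidean and matrix norms are spectral. For a random vector, $\|\cdot\|_{L^2}=(\E\|\cdot\|^2)^{1/2}$. We write $z=(x,y)$, $y_j^*(x)=\arg\max_yF_j(x,y)$, and $[\,\cdot\,]_y$ for the $y$-block. For a symmetric block matrix $G$ with $G_{yy}\prec0$, let
\[
J(G)=-G_{yy}^{-1}G_{yx},\qquad Z(G)=\begin{pmatrix}I\\J(G)\end{pmatrix},\qquad S(G)=G_{xx}-G_{xy}G_{yy}^{-1}G_{yx}.
\]
Constants in $\cO$, $\Omega$ and $\Theta$ are absolute. A tilde also hides powers of logarithms of the problem parameters, of $n$, and of the failure probability.

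\section{A multilevel subsampled trust-region algorithm}
Replacing $f_i(z)$ by $\rho^2\mu^{-3}f_i(\mu z/\rho)$, $\epsilon$ by $\rho\epsilon/\mu^2$ and $\Delta$ by $\rho^2\Delta/\mu^3$ preserves $\kappa$, $\Gamma$, $L_*\epsilon/\ell^2$ and the stationarity conditions. In all algorithms and proofs we therefore take
\[
\mu=\rho=1,\qquad \ell=\kappa .
\]
MSTR runs in epochs of $q$ steps, where $q\geqslant1$ is an integer. Its parameters are
\begin{equation}\label{par}
r=\frac{\sqrt{L_*\epsilon}}{25\ell},\qquad R=2qr,\qquad \epsilon_y=\frac{r^2}{10\kappa^{3/2}},\qquad T_*=\big\lfloor25^3\Kb^{1/4}\Gamma\big\rfloor+1,\qquad\beta=\frac{\Kb}{K}.
\end{equation}
Throughout this section we require
\begin{equation}\label{cond}
64q^2L_*\epsilon\leqslant\ell^2,\qquad\text{that is,}\qquad R\leqslant1/100 .
\end{equation}

An epoch starts from a \emph{snapshot}, which is a family of points $\bar z_j=(\bar x,\bar y_j)$ with $\|\nabla_yF_j(\bar z_j)\|\leqslant\epsilon_y$. One pass gives $\nabla F_j(\bar z_j)$ and $\bar G_j=\nabla^2F_j(\bar z_j)$, from which we form
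\begin{equation}\label{snap}
M=\frac1K\sum_jS(\bar G_j)+2\kappa I,\quad W=(\Kb M)^{-1/2},\quad B_j=Z(\bar G_j)W,\quad \bar H=\beta\sum_jWS(\bar G_j)W .
\end{equation}
Note that $\bar H=I-2\kappa M^{-1}$. Within the epoch we substitute $x=\bar x+Wu$ and work with
\[
\phi_j(u)=P_j(\bar x+Wu),\qquad \phi(u)=\beta\sum_j\phi_j(u)=\Kb P(\bar x+Wu).
\]
The vector $B_ju$ is the linear prediction of $(x,y_j^*(x))-\bar z_j$. For a given $u$ we put
\[
R_j=\|B_ju\|+R/\sqrt{\Kb},\qquad y_j^0=\bar y_j+J(\bar G_j)Wu .
\]
The algorithm has three components.

\begin{itemize}
\item \emph{Dual update.} For $i\in I_j$ and $z=(x,y)$, define
\begin{equation}\label{Ti}
\cT_i(y)=y_j^0-(\bar G_j)_{yy}^{-1}\big[\nabla F_j(\bar z_j)+\nabla f_i(z)-\nabla f_i(\bar z_j)-\nabla^2f_i(\bar z_j)(z-\bar z_j)\big]_y .
\end{equation}
The average of these maps over $I_j$ is $\bar\cT_j(y)=y-(\bar G_j)_{yy}^{-1}\nabla_yF_j(x,y)$. To \emph{refresh} group $j$ at $u$, apply $\bar\cT_j$ to $y_j^0$ a total of $\lceil\ln(\kappa/\epsilon_y)\rceil$ times, call the result $\tilde y_j$, and set
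\[
\tilde g_j=W\nabla_xF_j(x,\tilde y_j),\qquad \tilde H_j=WS(\nabla^2F_j(x,\tilde y_j))W .
\]
This costs $\tO(N/K)$ calls. The snapshot itself, with $\tilde y_j=\bar y_j$, counts as a refresh at $u=0$. The sampled version of the dual update is
\begin{equation}\label{sa}
y_j^p=\frac1p\sum_{a=0}^{p-1}\cT_{i_a}(y_j^a),\qquad p\geqslant1,
\end{equation}
where the $i_a$ are independent and uniform in $I_j$.

\item \emph{Hessian estimate.} Let $\hat G_{j,0}=\bar G_j$. For a level $k\geqslant1$, run \eqref{sa} up to $p=2^k$, draw $p$ fresh uniform indices $i'_a\in I_j$, and set
\[
\hat G_{j,k}=\bar G_j+\frac1p\sum_{a=1}^p\big(\nabla^2f_{i'_a}(x,y_j^p)-\nabla^2f_{i'_a}(\bar z_j)\big).
\]
Write $Y_{j,k}=WS(\hat G_{j,k})W$. Given a number of levels $\nu$, draw a group $j$ with probability $p_j=R_j^2/\sum_{j'}R_{j'}^2$ and, independently, a level $k\geqslant1$ with probability $2^{-k}$. Put
\begin{equation}\label{X}
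X(u)=\frac{\beta2^k}{p_j}(Y_{j,k}-Y_{j,k-1})\ \text{ if }k\leqslant\nu,\qquad X(u)=0\ \text{ otherwise.}
\end{equation}
For an accuracy $0<\alpha\leqslant R$ and a failure probability $\delta\in(0,1)$, let
\[
\nu=\lceil2\log_2(16R/\alpha)\rceil,\qquad V=400\nu R^2,\qquad b=\lceil8V\alpha^{-2}\ln(4nT_*/\delta)\rceil .
\]
Draw independent copies $X_1,\dots,X_b$ of $X(u)$, each with its own $u$ uniform on a segment $[u',u'']$, and return
\begin{equation}\label{Hess}
\Hess(u',u'',\alpha)=\bar H+\frac{2V}{b\alpha}\sum_{a=1}^b\psi\Big(\frac{\alpha X_a}{2V}\Big).
\end{equation}
Here $\psi(s)=\operatorname{sign}(s)\ln(1+|s|+s^2/2)$ acts on eigenvalues.

\item \emph{Trust-region update.} Given estimates $g_t$ and $H_t$ of $\nabla\phi(u_t)$ and $\nabla^2\phi(u_t)$, compute a global solution $s_t$, with multiplier $\lambda_t\geqslant0$, of
\begin{equation}\label{tr}
\min_{\|s\|\leqslant r}\ g_t^\top s+\tfrac12s^\top H_ts .
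\end{equation}
\end{itemize}
Algorithm \ref{alg} puts these components together.

\begin{algorithm}[ht]
\caption{A multilevel subsampled trust-region (MSTR) algorithm}\label{alg}
\begin{algorithmic}
\STATE \textbf{Step 1}: Input $q,\epsilon,\delta$ and a snapshot with $\bar x=x_0$.
\STATE \textbf{Step 2}: Form \eqref{snap}. Set $t=0$, $u_0=0$, $g_0=\beta\sum_jW\nabla_xF_j(\bar z_j)$ and $H_0=\bar H$.
\STATE \textbf{Step 3}: Solve \eqref{tr} and set $u_{t+1}=u_t+s_t$. If $\lambda_t<6r$, or if $T_*$ subproblems have been solved in total, go to Step 6.
\STATE \textbf{Step 4}: Increase $t$ by one. If $t=q$, refresh all groups at $u_q$, take the points $(\bar x+Wu_q,\tilde y_j)$ as the new snapshot, and go to Step 2.
\STATE \textbf{Step 5}: Let $d$ be the largest power of $2$ dividing $t$, and let $\alpha_d=\frac r{8d}(d/q)^{1/4}$. Set
\[
g_t=g_{t-d}+\Hess(u_{t-d},u_t,\alpha_d)(u_t-u_{t-d}),\qquad H_t=\Hess(u_t,u_t,r),
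\]
and go to Step 3.
\STATE \textbf{Step 6}: Set $w=\hat u=u_{t+1}$. Repeat $\lceil1+\ln\kappa\rceil$ times: refresh all groups at $w$, and replace $w$ by $w-\beta\sum_j\tilde g_j-2\kappa M^{-1}(w-\hat u)$. Output $\bar x+Ww$.
\end{algorithmic}
\end{algorithm}

When $q=1$, Step 5 is never reached, and MSTR is a deterministic full-batch method. We regard the first snapshot as given, and our lower bounds likewise give the algorithm all the $y_j^*(x_0)$. From arbitrary dual points, accelerated gradient ascent produces this snapshot at a one-time cost of $\tO(N\sqrt\kappa)$ calls, with a logarithmic dependence on the initial dual distance.

\subsection{Complexity analysis}
The following assumption is in force for the whole section, together with \eqref{cond}.

\begin{ass}\label{ass}
Each $f_i$ is twice continuously differentiable, and for all $z,z'$:
\begin{enumerate}
\item[(i)] $\|\nabla^2f_i(z)\|\leqslant\ell$ and $\nabla_{yy}^2f_i(z)\preceq-\mu I$;
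\item[(ii)] $\|\nabla^2f_i(z)-\nabla^2f_i(z')\|\leqslant\rho\|z-z'\|$;
\item[(iii)] $P(x_0)-\inf P\leqslant\Delta$.
\end{enumerate}
\end{ass}

\begin{defi}
A point $x$ is $\epsilon$-first-order stationary if $\|\nabla P(x)\|\leqslant\epsilon$. It is $(\epsilon,\epsilon_H)$-second-order stationary if, in addition, $\nabla^2P(x)\succeq-\epsilon_HI$.
\end{defi}

Let $z_j(u)=(x,y_j^*(x))$ with $x=\bar x+Wu$, and let $G_j(u)=\nabla^2F_j(z_j(u))$. The implicit function theorem gives, as in \cite{Luo,Chen},
\begin{equation}\label{ift}
Dz_j(u)=Z(G_j(u))W,\qquad\nabla\phi_j(u)=W\nabla_xF_j(z_j(u)),\qquad\nabla^2\phi_j(u)=WS(G_j(u))W .
\end{equation}
The first lemma shows where $\Kb$ comes from. It bounds the motion of the adversaries both in mean square and individually.

\begin{lem}\label{lem:geo}
For symmetric $G,G'$ with negative definite $yy$-blocks,
\begin{align}
S(G')-S(G)&=Z(G')^\top(G'-G)Z(G),\label{schur}\\
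\|Z(G')h\|&\leqslant\big(1+\|(G'_{yy})^{-1}\|\|G'-G\|\big)\|Z(G)h\|.\label{Zpert}
\end{align}
At every snapshot,
\begin{equation}\label{geo}
\kappa I\preceq M\preceq3\kappa^2I,\qquad\beta\sum_jB_j^\top B_j\preceq I,\qquad\|B_j\|\leqslant1 .
\end{equation}
\end{lem}
\begin{proof}
The blocks of $GZ(G)$ are $S(G)$ and $0$. Hence $Z(G')^\top GZ(G)=S(G)$, and by symmetry $Z(G')^\top G'Z(G)=S(G')$. This proves \eqref{schur}. The same fact gives $G'_{yy}(J(G')-J(G))=-[(G'-G)Z(G)]_y$, which proves \eqref{Zpert}.

Now let $G=\bar G_j$ and omit the argument $G$. We have
\[
S+2\kappa I=G_{xx}+2\kappa I-J^\top G_{yy}J\succeq\kappa I+J^\top J\succeq Z^\top Z .
\]
Averaging over $j$ gives $M\succeq\kappa I$ and $\beta\sum_jB_j^\top B_j\preceq\Kb WMW=I$. From $G_{yx}G_{xy}+G_{yy}^2\preceq\kappa^2I$ we get $\|Z\|^2\leqslant1+\|G_{yx}\|^2\leqslant\kappa^2$. Thus $\|S\|=\|GZ\|\leqslant\kappa^2$ and $M\preceq3\kappa^2I$. If $K\leqslant\kappa$, then $\beta=1$, and $\|B_j\|\leqslant1$ follows from the bound on the sum. If $K>\kappa$, then $\|W\|\leqslant1/\kappa$, and it follows from $\|Z\|\leqslant\kappa$.
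\end{proof}

For $\|u\|\leqslant R$, \eqref{par}, \eqref{cond} and \eqref{geo} imply
\begin{equation}\label{Rj}
2\epsilon_y\leqslant R_j\leqslant2R\leqslant\frac1{50},\qquad\beta\sum_jR_j^2\leqslant4R^2 .
\end{equation}

\begin{lem}\label{lem:dual}
Let $\|u\|\leqslant R$, $x=\bar x+Wu$ and $\cY_j=\{y:\|(x,y)-\bar z_j\|\leqslant2R_j\}$. Then $y_j^*(x)$, $\tilde y_j$ and all $y_j^p$ lie in $\cY_j$, and
\[
\|\tilde y_j-y_j^*(x)\|\leqslant\|\nabla_yF_j(x,\tilde y_j)\|\leqslant\epsilon_y,\qquad\|y_j^p-y_j^*(x)\|_{L^2}\leqslant R_j/\sqrt{p+1}.
\]
\end{lem}
\begin{proof}
Since $(x,y_j^0)-\bar z_j=B_ju$, the convex set $\cY_j$ contains the ball of radius $R_j$ about $y_j^0$. For $y\in\cY_j$, the Taylor remainder in \eqref{Ti} has norm at most $2R_j^2$, so
\[
\|\cT_i(y)-y_j^0\|\leqslant\epsilon_y+2R_j^2\leqslant R_j .
\]
Thus every $\cT_i$ maps $\cY_j$ into itself. The Jacobian of $\bar\cT_j$ is $(\bar G_j)_{yy}^{-1}(\bar G_j-\nabla^2F_j(x,y))_{yy}$, whose norm on $\cY_j$ is at most $2R_j\leqslant1/25$. Hence $\bar\cT_j$ has a fixed point in $\cY_j$. This point is $y_j^*(x)$, and it lies within $R_j$ of $y_j^0$. A refresh reduces the distance to at most $\epsilon_y/\kappa$. Smoothness and strong concavity then give the first estimate.

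Let $\mathcal E_p=\|y_j^p-y_j^*(x)\|_{L^2}$, so that $\mathcal E_0\leqslant R_j$. The vectors $\cT_{i_a}(y_j^a)-\bar\cT_j(y_j^a)$ are martingale differences with second moments at most $4R_j^4$. By induction,
\[
\mathcal E_p\leqslant\frac{2R_j}p\sum_{a<p}\mathcal E_a+\frac{2R_j^2}{\sqrt p}\leqslant\frac{6R_j^2}{\sqrt p}\leqslant\frac{R_j}{\sqrt{p+1}}.\qedhere
\]
\end{proof}

By Lemma \ref{lem:dual}, each of the matrices $G_j(u)$, $\nabla^2F_j(x,\tilde y_j)$ and $\hat G_{j,k}$ lies within $2R_j\leqslant1/25$ of $\bar G_j$. Any such matrix $G$ has $G_{yy}\preceq-\frac{24}{25}I$, and \eqref{Zpert} gives
\begin{equation}\label{stable}
\|Z(G)Wh\|\leqslant\tfrac{25}{24}\|B_jh\|\qquad\text{for all }h.
\end{equation}

\begin{lem}\label{lem:reg}
For $\|u\|,\|u'\|\leqslant R$ and all $h,h'$,
\begin{equation}\label{third}
|h'^\top(\nabla^2\phi_j(u)-\nabla^2\phi_j(u'))h|\leqslant2\|B_j(u-u')\|\|B_jh\|\|B_jh'\| .
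\end{equation}
On this ball, $\nabla^2\phi$ is $2$-Lipschitz and $\|\nabla^2\phi-\bar H\|\leqslant1/20$. A refresh at $u$ satisfies
\begin{equation}\label{referr}
\|\tilde g_j-\nabla\phi_j(u)\|\leqslant\kappa\epsilon_y/\Kb,\qquad|h'^\top(\tilde H_j-\nabla^2\phi_j(u))h|\leqslant2\epsilon_y\|B_jh\|\|B_jh'\| .
\end{equation}
\end{lem}
\begin{proof}
For $G,G'$ within $1/25$ of $\bar G_j$, \eqref{schur} and \eqref{stable} give
\begin{equation}\label{bil}
|h'^\top W(S(G')-S(G))Wh|\leqslant(\tfrac{25}{24})^2\|G'-G\|\|B_jh\|\|B_jh'\| .
\end{equation}
By \eqref{ift} and \eqref{stable}, $\|G_j(u)-G_j(u')\|\leqslant\|z_j(u)-z_j(u')\|\leqslant\frac{25}{24}\|B_j(u-u')\|$, which proves \eqref{third}. Summing \eqref{third} with $h'=h$ and using \eqref{geo} gives the Lipschitz bound. Summing \eqref{bil} for $G=\bar G_j$ and $G'=G_j(u)$ gives $\|\nabla^2\phi(u)-\bar H\|\leqslant(\frac{25}{24})^2/25<1/20$. Finally, \eqref{referr} follows from $\|\tilde y_j-y_j^*(x)\|\leqslant\epsilon_y$, from $\|W\|\leqslant(\Kb\kappa)^{-1/2}\leqslant1/\Kb$, and from \eqref{bil}.
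\end{proof}

The matrix $X(u)$ may have heavy tails. We use a concentration inequality that needs only a second moment.

\begin{lem}[{\cite[Theorem 3.1]{Minsker}}]\label{lem:minsker}
Let $X_1,\dots,X_b$ be independent copies of a symmetric $n\times n$ random matrix $X$ with $\|\E X^2\|\leqslant V$. For all $\theta,a>0$,
\[
\Pr\Big(\Big\|\frac1{b\theta}\sum_{i=1}^b\psi(\theta X_i)-\E X\Big\|\geqslant a\Big)\leqslant2n\exp\big(-b\theta a+b\theta^2V/2\big).
\]
\end{lem}

\begin{lem}\label{lem:hess}
Let $\|u'\|,\|u''\|\leqslant R$ and $0<\alpha\leqslant R$. Then \eqref{Hess} uses $\tO(R^2/\alpha^2)$ oracle calls in expectation, and with probability at least $1-\delta/(2T_*)$,
\[
\Big\|\Hess(u',u'',\alpha)-\int_0^1\nabla^2\phi(u'+s(u''-u'))\,ds\Big\|\leqslant\alpha .
\]
\end{lem}
\begin{proof}
Fix $u$ on the segment and a vector $w$. Let $k\geqslant1$ and $p=2^k$. Given $y_j^p$, the vector $(\hat G_{j,k}-\nabla^2F_j(x,y_j^p))w$ is an average of $p$ independent centered vectors with second moments at most $4R_j^2\|w\|^2$. Moreover, $\|\nabla^2F_j(x,y_j^p)-G_j(u)\|\leqslant\|y_j^p-y_j^*(x)\|$. By Lemma \ref{lem:dual},
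\[
\|(\hat G_{j,k}-G_j(u))w\|_{L^2}\leqslant3R_j2^{-k/2}\|w\| ,
\]
and this also holds for $k=0$. By \eqref{schur},
\[
(Y_{j,k}-\nabla^2\phi_j(u))h=(Z(\hat G_{j,k})W)^\top(\hat G_{j,k}-G_j(u))w,\qquad w=Z(G_j(u))Wh .
\]
This $w$ is not random. Applying \eqref{stable} to both outer factors, we obtain
\begin{align}
\|(Y_{j,k}-\nabla^2\phi_j(u))h\|_{L^2}&\leqslant4R_j2^{-k/2}\|B_jh\|,\label{Y1}\\
\E|h^\top(Y_{j,k}-\nabla^2\phi_j(u))h|&\leqslant4R_j2^{-k/2}\|B_jh\|^2.\label{Y2}
\end{align}
The levels in \eqref{X} telescope to $\bar H+\E X(u)=\beta\sum_j\E Y_{j,\nu}$. Hence \eqref{Y2}, \eqref{geo} and \eqref{Rj} give
\[
\|\bar H+\E X(u)-\nabla^2\phi(u)\|\leqslant8R2^{-\nu/2}\leqslant\alpha/2 .
\]
Since $4(1+\sqrt2)<10$, \eqref{Y1} and the choice of $p_j$ give
\[
\E\|X(u)h\|^2\leqslant100\nu\sum_j\frac{\beta^2R_j^2\|B_jh\|^2}{p_j}
=100\nu\Big(\beta\sum_jR_j^2\Big)\Big(\beta\sum_j\|B_jh\|^2\Big)\leqslant V\|h\|^2 .
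\]
Both bounds persist after averaging over $u$. Lemma \ref{lem:minsker} with $a=\alpha/2$ and $\theta=\alpha/(2V)$ now proves the accuracy claim. Computing $Y_{j,k}$ takes at most $4\cdot2^k$ calls, so one copy of $X(u)$ takes at most $6\nu$ calls in expectation. The expected total is at most $6\nu b$.
\end{proof}

\begin{lem}\label{lem:epoch}
An epoch uses $\tO(N+q^4)$ oracle calls in expectation. With probability at least $1-\delta$, every subproblem solved by Algorithm \ref{alg} satisfies
\begin{equation}\label{acc}
\|g_t-\nabla\phi(u_t)\|\leqslant r^2,\qquad\|H_t-\nabla^2\phi(u_t)\|\leqslant r .
\end{equation}
\end{lem}
\begin{proof}
Whatever the estimates are, $\|u_t\|\leqslant qr=R/2$. Hence the preceding lemmas apply, and Step 4 produces a valid snapshot. There are at most $2T_*$ calls to $\Hess$, each with fresh randomness, so all are accurate with probability at least $1-\delta$. On this event the bound on $H_t$ holds, where for $t=0$ we use \eqref{referr}. Unrolling the recursion for $g_t$ removes the binary digits of $t$ one at a time, so each $d$ occurs at most once. Since $\|u_t-u_{t-d}\|\leqslant dr$,
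\[
\|g_t-\nabla\phi(u_t)\|\leqslant\kappa\epsilon_y+\sum_{d<q}\alpha_ddr\leqslant\frac{r^2}{10}+\frac{r^2}{8(1-2^{-1/4})}<r^2,
\]
where $d$ ranges over powers of $2$.

A given $d$ is used at most $q/d$ times per epoch, and $R^2/\alpha_d^2=256q^{5/2}d^{3/2}$. The gradient estimates therefore cost $\tO(q^{7/2}\sum_{d<q}d^{1/2})=\tO(q^4)$. The matrices $H_t$ cost $\tO(q^3)$, and the snapshot costs $\tO(N)$.
\end{proof}

\begin{lem}\label{lem:step}
Suppose that \eqref{acc} holds. If $\lambda_t\geqslant6r$, then $\phi(u_{t+1})\leqslant\phi(u_t)-r^3$. If $\lambda_t<6r$, then Step 6 outputs an $(\epsilon,\sqrt{L_*\epsilon})$-second-order stationary point.
\end{lem}
\begin{proof}
The optimality conditions for \eqref{tr} \cite[Theorem 4.1]{NW} are
\[
(H_t+\lambda_tI)s_t=-g_t,\qquad H_t+\lambda_tI\succeq0,\qquad\lambda_t(\|s_t\|-r)=0 .
\]
They imply $g_t^\top s_t+\frac12s_t^\top H_ts_t\leqslant-\frac12\lambda_t\|s_t\|^2$. If $\lambda_t\geqslant6r$, then $\|s_t\|=r$, and \eqref{acc} and Lemma \ref{lem:reg} give
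\[
\phi(u_{t+1})-\phi(u_t)\leqslant-3r^3+r^3+\tfrac12r^3+\tfrac13r^3\leqslant-r^3 .
\]
If $\lambda_t<6r$, the same facts give $\|\nabla\phi(\hat u)\|\leqslant9r^2$ and $\nabla^2\phi(\hat u)\succeq-9rI$.

It remains to return to the original coordinates. Put $Q=2\kappa M^{-1}=2\kappa\Kb W^2$ and $\Psi(u)=\nabla\phi(u)+Q(u-\hat u)$. Since $\bar H+Q=I$, the Jacobian of $\Psi$ is within $1/20$ of $I$ on the ball $\|u\|\leqslant R$, which contains the ball $\|u-\hat u\|\leqslant10r^2$. An iteration of Step 6 maps $w$ to a point $w^+$ within $\kappa\epsilon_y=r^2/(10\sqrt\kappa)$ of $w-\Psi(w)$. By induction,
\[
\|w^+-\hat u\|\leqslant\tfrac1{20}\|w-\hat u\|+9r^2+\kappa\epsilon_y\leqslant10r^2,\qquad
\|\Psi(w^+)\|\leqslant\tfrac1{20}\|\Psi(w)\|+\tfrac{21}{20}\kappa\epsilon_y .
\]
The final $w$ therefore has $\|\Psi(w)\|\leqslant r^2/\sqrt\kappa$. At $x=\bar x+Ww$, \eqref{geo} gives
\[
\|\nabla P(x)\|=\big\|(M/\Kb)^{1/2}\Psi(w)-2\kappa W(w-\hat u)\big\|\leqslant22r^2\sqrt{\kappa/\Kb}=\tfrac{22}{625}\epsilon .
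\]
The matrix $H=\nabla^2\phi(w)$ satisfies $H\succeq-(9r+20r^2)I\succeq-10rI$ and $H+Q\succeq\frac{19}{20}I$. Hence $H\succeq-11r(H+Q)$, and so $H\succeq-11rQ$. As $H=\Kb W\nabla^2P(x)W$, this means $\nabla^2P(x)\succeq-22r\kappa I\succeq-\sqrt{L_*\epsilon}\,I$.
\end{proof}

\begin{thm}\label{thm:up}
Under Assumption \ref{ass} and \eqref{cond}, Algorithm \ref{alg} outputs an $(\epsilon,\sqrt{L_*\epsilon})$-second-order stationary point with probability at least $1-\delta$. Its expected number of oracle calls is $\tO\big((N+q^4)(1+\Kb^{1/4}\Gamma/q)\big)$. In particular:
\begin{enumerate}
\item[(i)] if $64\sqrt NL_*\epsilon\leqslant\ell^2$, the choice $q=\lfloor N^{1/4}\rfloor$ gives
\[
\tO\big(N+N^{3/4}\kappa^{3/4}\min\{K,\kappa\}^{1/4}\rho^{1/2}\Delta\epsilon^{-3/2}\big);
\]
\item[(ii)] if $64L_*\epsilon\leqslant\ell^2$, the choice $q=1$ gives a deterministic full-batch method with $\tO(1+\Kb^{1/4}\Gamma)$ passes.
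\end{enumerate}
\end{thm}
\begin{proof}
On the event of Lemma \ref{lem:epoch}, each step with $\lambda_t\geqslant6r$ lowers $P$ by at least $r^3/\Kb$. There are at most $\Kb\Delta/r^3=25^3\Kb^{1/4}\Gamma<T_*$ such steps. Thus Step 6 is entered with $\lambda_t<6r$, and Lemma \ref{lem:step} applies. On every event there are at most $\lceil T_*/q\rceil$ epochs, and Step 6 costs $\tO(N)$.
\end{proof}

\begin{rem}
Like GRTR \cite{WangXu}, MSTR uses no function values. Its remaining work consists of matrix computations and trust-region subproblems. The proof uses Assumption \ref{ass}(i) only for the averages $F_j$, so the individual losses need not be concave.
\end{rem}

\subsection{A deterministic subsampled trust-region algorithm}
By \eqref{geo} and the Cauchy--Schwarz inequality,
\begin{equation}\label{l1}
\beta\sum_j\|B_jh\|\leqslant\sqrt{\Kb}\,\|h\| .
\end{equation}
A step of length $r$ may move one adversary by $r$, but it moves the average adversary by at most $r/\sqrt{\Kb}$. The deterministic subsampled trust-region (DSTR) algorithm exploits this gap. For each group it stores the point $a_j$ of the latest refresh, starting from $a_j=0$ in each epoch. It is Algorithm \ref{alg} with $q=\lfloor\Kb^{1/4}\rfloor$ and the following replacement for Step 5.
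\begin{itemize}
\item Let $r_0=r\Kb^{-1/4}/4$. Refresh at $u_t$ every group with $\|B_j(u_t-a_j)\|>r_0$, and set $a_j=u_t$ for these groups. Then put
\[
g_t=\beta\sum_j\big(\tilde g_j+\tilde H_j(u_t-a_j)\big),\qquad H_t=\beta\sum_j\tilde H_j ,
\]
and go to Step 3.
\end{itemize}

\subsection{Complexity analysis}
\begin{thm}\label{thm:det}
Under Assumption \ref{ass}, if $64\sqrt{\Kb}L_*\epsilon\leqslant\ell^2$, then DSTR outputs an $(\epsilon,\sqrt{L_*\epsilon})$-second-order stationary point using $\tO(N+N\kappa^{3/4}\rho^{1/2}\Delta\epsilon^{-3/2})$ oracle calls.
\end{thm}
\begin{proof}
After the refreshes, $\|B_j(u_t-a_j)\|\leqslant r_0$ for all $j$. Since $\epsilon_y\leqslant r_0$, \eqref{third} and \eqref{referr} give
\[
|h'^\top(\tilde H_j-\nabla^2\phi_j(u))h|\leqslant4r_0\|B_jh\|\|B_jh'\|\qquad\text{for }u\in[a_j,u_t].
\]
Summing over $j$ gives $\|H_t-\nabla^2\phi(u_t)\|\leqslant4r_0\leqslant r$. Taking $h=u_t-a_j$, integrating along the segment and using \eqref{l1} gives
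\[
\|g_t-\nabla\phi(u_t)\|\leqslant\kappa\epsilon_y+4r_0^2\sqrt{\Kb}\leqslant r^2 .
\]
Thus \eqref{acc} always holds, and the output is correct as in Theorem \ref{thm:up}.

Between two refreshes of group $j$, the sum of the $\|B_js_t\|$ exceeds $r_0$. By \eqref{l1}, Step 5 therefore performs at most $qr\sqrt{\Kb}/(\beta r_0)=4qK\Kb^{-1/4}\leqslant4K$ refreshes per epoch. Each epoch costs $\tO(N)$ calls, and there are at most $\lceil T_*/q\rceil=\cO(1+\Gamma)$ epochs.
\end{proof}

\section{Matching lower bounds}
In this section $x_0=0$, the algorithm is given all the $y_j^*(0)$, and the dimensions may be large. We assume
\begin{equation}\label{range}
\kappa\geqslant6,\qquad\sqrt NL_*\epsilon\leqslant c\ell^2,\qquad\Gamma\geqslant N^{1/4}/c,
\end{equation}
where $c\in(0,1/64]$ is a sufficiently small absolute constant. The last condition makes the additive term $N$ in the upper bounds negligible.

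The hard instance is a chain of $T$ stages. Stage $t$ has a hidden target $v_t$, and each loss holds one of its $N$ pieces. That piece is disclosed only by a query close to $v_{t-1}$.

Vectors $\xi\in\R^{TND}$ are split into stages $\xi_t\in\R^{ND}$, and stages into pieces $\xi_{t,i}\in\R^D$. Let $\Pi_j$ be the projection onto the pieces with $i\in I_j$. Given unit vectors $e_{t,i}\in\{\pm D^{-1/2}\}^D$, put $v_t=N^{-1/2}(e_{t,1},\dots,e_{t,N})$. Fix two $C^\infty$ functions on $\R$:
\begin{itemize}
\item $\vartheta$ is nonincreasing, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$;
\item $\chi$ is odd, with $\chi(s)=s$ on $[-2,2]$ and $0\leqslant\chi'\leqslant1$, and is constant on $[3,\infty)$.
\end{itemize}
Let $\theta_0=1$ and $\theta_t=\theta_t(\omega_t)=\vartheta(\|\omega_t-v_t\|)$. With a large absolute constant $C_1$, set
\begin{equation}\label{lowpar}
\gamma=\sqrt{\frac\kappa{32}},\quad\tau=\sqrt{\frac N{\Kb}},\quad\sigma^2=\frac{20C_1\tau\epsilon}\gamma,\quad E=\frac{\sigma^3}{C_1\tau},\quad A=\frac{2\sigma^2}E,\quad\eta=\frac K{\Kb A},\quad T=\Big\lfloor\frac\Delta{5E}\Big\rfloor .
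\end{equation}
By \eqref{range}, $\sigma=\cO(\sqrt c)$ is as small as we wish, and
\begin{equation}\label{lowfacts}
\tau\geqslant1,\qquad\frac\tau A=\frac\sigma{2C_1},\qquad\eta\leqslant\frac{\sigma\tau}{2C_1},\qquad\frac{E\gamma}\sigma=20\epsilon,\qquad4\leqslant T=\Theta\big((\Kb/N)^{1/4}\Gamma\big).
\end{equation}
Write $x=\sigma\xi/\gamma$ and $y=\sigma(\omega,\zeta)$ with $\xi,\omega,\zeta\in\R^{TND}$. For $i\in I_j$, define
\begin{align}
\frac{f_i}E&=\frac12\|\xi\|^2-\frac A2\|\omega-\xi\|^2-\frac A2\big\|\zeta-\sqrt{\Kb}\,\Pi_j\xi\big\|^2+\frac{A\Kb}2\Big(\|\Pi_j\xi\|^2-\frac{\|\xi\|^2}K\Big)+h_i,\label{hard}\\
h_i&=-\sum_{t=1}^T\Big[\theta_{t-1}\big(4+\tau\chi(e_{t,i}^\top\zeta_{t,i})\big)+\frac\eta2\theta_{t-1}^2\Big].\label{hi}
\end{align}
Thus $\omega$ copies all of $\xi$, while $\zeta$ copies the group's own pieces with the extra gain $\sqrt{\Kb}$. The fourth term of \eqref{hard} keeps $\nabla_{xx}^2f_i$ small and averages to zero over the groups. The last term of \eqref{hi} offsets what the adversary gains by displacing $\zeta$.

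\subsection{Complexity analysis}
\begin{lem}\label{lem:class}
The functions \eqref{hard} satisfy Assumption \ref{ass}(i)--(ii) with $\mu=\rho=1$ and $\ell=\kappa$.
\end{lem}
\begin{proof}
The summands of $h_i$ depend on disjoint sets of variables. The derivatives of $\theta_t$ are supported where $1/4\leqslant\|\omega_t-v_t\|\leqslant1/2$, so the first three are bounded independently of the dimension. As $\eta\leqslant\tau$, we can fix $C_1$ so that the second and third derivatives of $h_i$ have norm at most $C_1\tau$. In the variables $(x,y)$, the third derivative of $f_i$ then has norm at most $EC_1\tau/\sigma^3=1$, and
\[
\|\nabla_{yy}^2f_i+2I\|\leqslant\sigma\leqslant1,\qquad
\nabla_{xx}^2f_i=\gamma^2\Big(\frac E{\sigma^2}-2-\frac{2\Kb}K\Big)I,\qquad
\|\nabla_{xy}^2f_i\|=2\gamma\sqrt{1+\Kb}\leqslant\frac\kappa2 .
\]
Hence $\nabla_{yy}^2f_i\preceq-I$ and $\|\nabla^2f_i\|\leqslant\max\{3,\kappa/8\}+\kappa/2\leqslant\kappa$.
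\end{proof}

\begin{lem}\label{lem:grad}
For \eqref{hard}, $P(0)-\inf P\leqslant\Delta$, and the points $y_j^*(0)$ depend only on $v_1$. Moreover, $\|\nabla P(x)\|\leqslant\epsilon$ implies $\|\xi_T-v_T\|\leqslant1/8$.
\end{lem}
\begin{proof}
We first maximize over $\zeta$. For $\theta\in[0,1]$ let
\[
\pi(a,\theta)=\min_{b\in\R}\Big\{\frac{(b-a)^2}{2\eta}+\theta\tau\chi(b/\tau)\Big\}+\frac\eta2\theta^2 .
\]
Put $a_{t,i}=\sqrt Ne_{t,i}^\top\xi_{t,i}$ and substitute $b=\tau e_{t,i}^\top\zeta_{t,i}$. Since $A/\tau^2=K/(N\eta)$, the function $\Phi(\xi):=P(x)/E$ equals
\begin{equation}\label{Phi}
\frac12\|\xi\|^2-\frac1K\sum_j\min_\omega\Big\{\frac A2\|\omega-\xi\|^2+\sum_{t=1}^T\Big[4\theta_{t-1}+\frac KN\sum_{i\in I_j}\pi(a_{t,i},\theta_{t-1})\Big]\Big\}.
\end{equation}
By \eqref{lowfacts}, $\eta/\tau$ is small, so the problem defining $\pi$ is strongly convex. Its solution satisfies $b=a-\eta\theta\chi'(b/\tau)$, and so $|b-a|\leqslant\eta\leqslant\tau/2$. Furthermore, $\partial_a\pi=\theta\chi'(b/\tau)$ and $\partial_\theta\pi=\tau\chi(b/\tau)+\eta\theta$. It follows that
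\begin{equation}\label{pi}
\pi(a,\theta)=\theta a\ \text{ if }|a|\leqslant\tau,\qquad0\leqslant\partial_a\pi\leqslant1,\qquad|\partial_\theta\pi|\leqslant\min\{2|a|,4\tau\}.
\end{equation}

In particular, $|\pi(a,\theta)|\leqslant|a|$. Taking $\omega=\xi$ in \eqref{Phi} gives $\Phi\geqslant\sum_t(\frac12\|\xi_t\|^2-4-\|\xi_t\|)\geqslant-5T$. At $\xi=0$ the minimizer is $\omega=0$, so $\Phi(0)=-4$, and the maximizing $\zeta$ vanishes outside the first stage. This proves the first two claims.

Let $\omega^j$ be the minimizer for group $j$, and let $\theta_t^j=\theta_t(\omega_t^j)$. For $i\in I_j$, put
\[
s_{t,i}=\partial_a\pi(a_{t,i},\theta_{t-1}^j),\qquad c_t^j=4+\frac KN\sum_{i\in I_j}\partial_\theta\pi(a_{t+1,i},\theta_t^j)\quad(t<T),\qquad c_T^j=0 .
\]
Let $\tilde v_t=N^{-1/2}(s_{t,i}e_{t,i})_{i\leqslant N}$, so that $\|\tilde v_t\|\leqslant1$. Optimality of $\omega^j$ and Danskin's theorem give
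\begin{equation}\label{gradPhi}
A(\omega_t^j-\xi_t)=-c_t^j\nabla\theta_t(\omega_t^j),\qquad
\nabla_t\Phi=\xi_t-\tilde v_t-\frac1K\sum_jc_t^j\nabla\theta_t(\omega_t^j).
\end{equation}
Since $|c_t^j|\leqslant8\tau$, we have $\|\omega_t^j-\xi_t\|=\cO(|c_t^j|/A)=\cO(\sigma)$, which is at most $1/8$ for small $c$.

Now suppose that $\|\nabla P(x)\|\leqslant\epsilon$, that is, $\|\nabla\Phi(\xi)\|\leqslant1/20$. If $\|\xi_t\|>2$, then $\nabla\theta_t(\omega_t^j)=0$ for every $j$, and \eqref{gradPhi} gives $\|\nabla_t\Phi\|>1$. Hence $\|\xi_t\|\leqslant2$ for all $t$. By \eqref{pi}, for $t<T$,
\[
\frac1K\sum_j(c_t^j-4)^2\leqslant\frac4N\sum_ia_{t+1,i}^2\leqslant4\|\xi_{t+1}\|^2\leqslant16 .
\]
Thus $\bar c_t:=K^{-1}\sum_jc_t^j\geqslant0$ and $K^{-1}\sum_j(c_t^j)^2\leqslant64$ for all $t\leqslant T$. Replacing $\omega_t^j$ by $\xi_t$ in the last sum of \eqref{gradPhi} changes it by $\cO\big((KA)^{-1}\sum_j(c_t^j)^2\big)=\cO(\sigma)$. For small $c$ we conclude that
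\begin{equation}\label{near}
\|\xi_t-\tilde v_t-\bar c_t\nabla\theta_t(\xi_t)\|\leqslant1/16 .
\end{equation}

We finish by induction on $t$. Suppose that $\theta_{t-1}^j=1$ for all $j$, which is true for $t=1$. Then $s_{t,i}\in[0,1]$, and $s_{t,i}=1$ whenever $|a_{t,i}|\leqslant1$. In each of the cases $a_{t,i}<-1$, $|a_{t,i}|\leqslant1$ and $a_{t,i}>1$,
\[
(a_{t,i}-s_{t,i})(a_{t,i}-1)\geqslant\tfrac12(a_{t,i}-1)^2 .
\]
Averaging over $i$ and adding the components orthogonal to the $e_{t,i}$ gives
\[
(\xi_t-\tilde v_t)^\top(\xi_t-v_t)\geqslant\tfrac12\|\xi_t-v_t\|^2 .
\]
Also $\nabla\theta_t(\xi_t)^\top(\xi_t-v_t)\leqslant0$, since $\vartheta$ is nonincreasing. Now \eqref{near} yields $\|\xi_t-v_t\|\leqslant1/8$. Consequently $\|\omega_t^j-v_t\|\leqslant1/4$ and $\theta_t^j=1$ for all $j$.
\end{proof}

\begin{lem}\label{lem:info}
Let $D$ be sufficiently large. For every randomized algorithm that is given $v_1$ and makes at most $(T-2)\lceil N/4\rceil$ oracle calls, there is a choice of the $e_{t,i}$ for which the output satisfies $\|\xi_T-v_T\|>1/2$ with probability at least $3/4$. If $N=1$, the same holds for $T-2$ rounds of at most $b$ simultaneous calls, with $D$ depending also on $b$.
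\end{lem}
\begin{proof}
Draw all signs independently and uniformly. Simulate the algorithm in phases $p=1,\dots,T-2$ of $\lceil N/4\rceil$ calls each, and disclose $v_p$ at the start of phase $p$. Answer a call to $f_i$ in this phase by disclosing $e_{p+1,i}$ and deleting the summands $t\geqslant p+2$ from \eqref{hi}. The answer depends only on disclosed signs. If the query satisfies $\|\omega_t-v_t\|>1/2$ for all $t\geqslant p+1$, the deleted summands vanish near it, and the answer is the true one.

Fix such a query and $t\geqslant p+1$. When the query is chosen, fewer than $N/4$ pieces of $v_t$ have been disclosed. More than $3ND/4$ of its signs are therefore still independent and uniform, conditionally on the past. Each of them, with probability at least $1/2$, contributes at least $1/(ND)$ to $\|\omega_t-v_t\|^2$. The event $\|\omega_t-v_t\|\leqslant1/2$ requires that fewer than a third of them do so. By Hoeffding's inequality, it has probability at most $e^{-ND/24}$. The same bound applies to the output and $v_T$.

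A union bound over queries and stages shows that, for large $D$, with probability at least $3/4$ the simulation equals the true run and $\|\xi_T-v_T\|>1/2$. Averaging over the signs gives a fixed instance. For $N=1$, let each round be a phase. All its queries are chosen before $v_{p+1}$ is disclosed, so the same argument applies.
\end{proof}

\begin{thm}\label{thm:low}
Let \eqref{range} hold. Every randomized algorithm that finds an $\epsilon$-first-order stationary point with probability at least $1/2$ on all problems satisfying Assumption \ref{ass} makes
\[
\Omega\big(N^{3/4}\kappa^{3/4}\min\{K,\kappa\}^{1/4}\rho^{1/2}\Delta\epsilon^{-3/2}\big)
\]
oracle calls in expectation on some such problem.
\end{thm}
\begin{proof}
Stop the algorithm after eight times its worst-case expected number of calls. By Markov's inequality, it still succeeds with probability at least $3/8$. By Lemmas \ref{lem:class}--\ref{lem:info}, this budget must exceed $(T-2)N/4$. Now apply \eqref{lowfacts}.
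\end{proof}

\subsection{Full-batch and deterministic algorithms}
For full-batch algorithms we concentrate the whole chain in a small fraction of the groups.

\begin{thm}\label{thm:fulllow}
In the setting of Theorem \ref{thm:low}, every full-batch algorithm, randomized or not, needs $\Omega(\Kb^{1/4}\Gamma)$ passes.
\end{thm}
\begin{proof}
Let $\alpha=\lceil K/\Kb\rceil/K$, so that $1/\Kb\leqslant\alpha\leqslant\min\{1,2/\Kb\}$. Take the instance \eqref{hard} for one loss and one group, with Hessian Lipschitz constant $\alpha^{-1/2}$ in place of $1$. Condition \eqref{range} holds for these parameters because $1\leqslant\alpha^{-1/2}\leqslant\Kb^{1/2}$. The rescaling that changes $\rho$ leaves Hessians unchanged, so this instance has the form
\[
f(x,y)=\tfrac12c_0\|x\|^2+x^\top Cy+U(y).
\]
Here $|c_0|\leqslant\kappa/8$, $\|C\|=\sqrt\kappa/2$, $-3I\preceq\nabla^2U\preceq-I$, and $\nabla^2U$ is $\alpha^{-1/2}$-Lipschitz. Only $U$ depends on the hidden signs. For $i$ in the first $\alpha K$ groups, define
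\[
f_i(x,y)=\tfrac12c_0\|x\|^2+\alpha^{-1}\big(x^\top C\sqrt\alpha\,y+U(\sqrt\alpha\,y)\big),
\]
and let $f_i=\frac12c_0\|x\|^2-\|y\|^2$ for the other $i$. The Hessians are $1$-Lipschitz, the $yy$-blocks lie between $-3I$ and $-I$, and the mixed blocks have norm at most $\sqrt{\kappa\Kb}/2\leqslant\kappa/2$. The value function is that of $f$, so Assumption \ref{ass} holds. A pass can be simulated by at most $K$ simultaneous calls to $f$. By Lemmas \ref{lem:grad} and \ref{lem:info}, and the truncation used above, $\Omega(\alpha^{-1/4}\Gamma)$ passes are necessary.
\end{proof}

\begin{thm}\label{thm:detlow}
Let \eqref{range} hold. Every deterministic algorithm that finds an $\epsilon$-first-order stationary point of all problems satisfying Assumption \ref{ass} makes $\Omega(N\Gamma)$ oracle calls on some such problem.
\end{thm}
\begin{proof}
Use $\gamma,\sigma,E,A,T$ from \eqref{lowpar} with $\tau=1$, so that $T=\Theta(\Gamma)$. Let $x=\sigma\xi/\gamma$ and $y=\sigma\omega$ with $\xi,\omega\in(\R^D)^T$ and $D=NT+2$. Take unit vectors $v_t\in\R^D$ and weights $\alpha_{t,i}\in[0,2]$ with $\alpha_{1,i}=1$ and $\sum_i\alpha_{t,i}=N$. Define
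\[
\frac{f_i}E=\frac12\|\xi\|^2-\frac A2\|\omega-\xi\|^2+h_i(\omega),\qquad h_i=-\sum_{t=1}^T\theta_{t-1}\big(4+\alpha_{t,i}\chi(v_t^\top\omega_t)\big).
\]
Each block $\omega_t$ occurs in at most two summands, so the proof of Lemma \ref{lem:class} applies after enlarging $C_1$.

Every block of $\nabla h_i$ is bounded by an absolute constant. The maximizers therefore satisfy $\|\omega_t^j-\xi_t\|=\cO(\sigma)$ for all $t$ and $j$. At $\xi=0$ this makes $\theta_1,\dots,\theta_{T-1}$ vanish near the maximizers, so $y_j^*(0)$ depends only on $v_1$ and $P(0)\leqslant0$. As before, $P\geqslant-5ET$. The $t$th block of $\nabla h_i$ is an $\cO(1)$-Lipschitz function of three adjacent blocks. Hence $\Phi=P/E$ satisfies
\[
\nabla_t\Phi=\xi_t-\theta_{t-1}(\xi_{t-1})\chi'(v_t^\top\xi_t)v_t-\bar c_t\nabla\theta_t(\xi_t)+\cO(\sigma),
\]
with $\bar c_t=4+\chi(v_{t+1}^\top\xi_{t+1})>0$ for $t<T$ and $\bar c_T=0$. The induction following \eqref{near} shows that $\|\nabla P(x)\|\leqslant\epsilon$ implies $\|\xi_T-v_T\|\leqslant1/8$.

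Fix $v_1$, and choose the remaining data in phases $p=1,\dots,T-2$ of $\lfloor N/2\rfloor+1$ calls each. In phase $p$, delete the summands $t\geqslant p+2$ from all answers. Answer the first $\lfloor N/2\rfloor$ calls with $\alpha_{p+1,i}=0$, so that these answers do not involve $v_{p+1}$. When the last query of the phase arrives, set $\alpha_{p+1,i}=0$ on a set of $\lfloor N/2\rfloor$ indices containing those already answered in this phase, and set $\alpha_{p+1,i}=N/\lceil N/2\rceil$ elsewhere. Choose $v_{p+1}$ orthogonal to the blocks $\omega_{p+1}$ of all queries made so far, and answer the last query.

Suppose that the algorithm stops within these phases. Complete the weights consistently, and choose each remaining $v_t$ orthogonal to the $t$th blocks of all queries and of the output. Every query of phase $p$ then has $\|\omega_t-v_t\|\geqslant1$ for $t\geqslant p+1$, so all answers were correct. The output has $\|\xi_T-v_T\|\geqslant1$ and is not stationary. More than $(T-2)N/2$ calls are therefore necessary.
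\end{proof}

Combining Theorems \ref{thm:up} and \ref{thm:det} with Theorems \ref{thm:low}--\ref{thm:detlow} gives the following characterization.

\begin{cor}\label{cor}
Let \eqref{range} hold, and let the $y_j^*(x_0)$ be given. Over the problems satisfying Assumption \ref{ass}, the oracle complexity of finding an $\epsilon$-first-order stationary point, and also that of finding an $(\epsilon,\sqrt{L_*\epsilon})$-second-order stationary point, is
\[
\tilde\Theta\big(\kappa^{3/4}\rho^{1/2}\Delta\epsilon^{-3/2}\big)\times
\begin{cases}
N\min\{K,\kappa\}^{1/4}&\text{for full-batch algorithms,}\\
N&\text{for deterministic algorithms,}\\
N^{3/4}\min\{K,\kappa\}^{1/4}&\text{for randomized algorithms.}
\end{cases}
\]
\end{cor}

\begin{rem}\label{rem:range}
The simulated losses agree with the true ones near each query, so the lower bounds remain valid if the oracle returns derivatives of every order. At the end of the accuracy range in \eqref{range}, the randomized complexity is of order $\sqrt N\ell\Delta\epsilon^{-2}$. For $K=1$ and bounded $\kappa$, first-order variance reduction finds an $\epsilon$-first-order stationary point with $\tO(N+\sqrt N\ell\Delta\epsilon^{-2})$ calls \cite{SREDA}. In that case Theorem \ref{thm:low} cannot extend beyond \eqref{range} by more than logarithmic factors.
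\end{rem}

\section{Conclusions}
We have determined, up to logarithmic factors, the high-accuracy second-order oracle complexity of finite-sum nonconvex-strongly concave minimax problems with any number of adversaries. Random subsampling saves a factor $N^{1/4}$ over the best full-batch method, and a factor $(N/\min\{K,\kappa\})^{1/4}$ over the best deterministic method. In adversarial training, randomization therefore helps only when the number of samples exceeds the condition number. These results count oracle calls, and we have not tested the algorithms numerically. The optimal complexity for accuracies outside \eqref{range}, and the optimal number of component Hessian-vector products for \eqref{P}, are not settled here.

\end{document}
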